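\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Derivation of the Maximal Set of Kernels for a Multiple Parameter Linear Scale-Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give a short, self-contained proof of the theorem of Luxemburg and Damelin which identifies the stable, scale invariant and strongly monotone kernels on the line with fractional derivatives of a Gaussian. An explicit band-limited test signal yields the Fourier transform of the kernel, and the restrictions on the parameters are read off at zero frequency. The proof uses no theory of hypergeometric functions or of second order differential equations, and it assumes no smoothness of the kernel. The same argument determines all weakly monotone kernels.
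\end{abstract}

\section{Introduction}
Scale-space filtering, introduced by Witkin \cite{W}, describes a signal by the level curves of its convolutions with a family of kernels. These curves can be organized into a tree when the kernels obey a monotonicity condition. Luxemburg and Damelin \cite[Theorem 4.1]{LD} found all the integrable, scale invariant families which obey the strong form of this condition. Our contributions are as follows:

\noindent (I) We prove their theorem in full by a simpler method. The statement and the proof are in Section 4, and the only lemma required is proved in Section 3.

\noindent (II) We remove the assumption that the kernels are differentiable.

\noindent (III) For the weak form of the monotonicity condition, \cite{LD} gives only a sufficient condition. We show that a small change in our proof describes all such kernels.

The model for the subject is the Gaussian family
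\begin{equation}\label{gauss}
G(x,\rho)=\frac{\rho}{\sqrt{2\pi}}\,e^{-(x\rho)^2/2},\qquad \rho>0 .
\end{equation}
Koenderink \cite{K} connected monotonicity with the diffusion equation. Babaud, Witkin, Baudin and Duda \cite{BWBD} and Yuille and Poggio \cite{YP} showed that, under further assumptions, it singles out $G$. Koenderink and van Doorn \cite{KD} obtained families of Gaussian derivatives from size invariance and the diffusion equation. Pauwels, Van Gool, Fiddelaers and Moons \cite{P} classified scale invariant filters in the frequency domain by means of the semi-group axiom, which is assumed neither in \cite{LD} nor here.

The only earlier proof of the theorem that we know is the one in \cite{LD}. It turns monotonicity into a second order differential equation at each scale and solves this equation by Kummer functions. A separate uniqueness lemma shows that the coefficients do not depend on the scale. Integrability is then decided by quoting the asymptotic formula for Kummer's function, and the parameters for which that formula fails are treated through recurrence relations.

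We keep the opening observation of \cite{LD}, that two linear functionals with the same sign are proportional, and replace the rest. One choice of test signal shows that the Fourier transform of the kernel at $\rho=1$ is $C\omega^pe^{-b\omega^2/2}$ for $\omega>0$. The single limit $\omega\to0$ then shows both that $p$ is the same at all scales and that it lies in the required range. For the converse, one estimate gives integrability for every $p>0$. This Fourier transform also appears in \cite[Theorem 3.3]{LD} and in the sequel \cite{LD2}, but there its derivation relies on the Kummer asymptotics, and it plays no part in the classification.

\section{Conditions on the Kernels}
Signals and kernels are real valued, and a signal $f$ is \emph{admissible} if it belongs to $L_2(\RR)$. Given a family of kernels $g(x,\rho)$, $\rho>0$, we write
\[
\phi(x,\rho)=\int f(x-v)\,g(v,\rho)\,dv .
\]
Integrals without limits are taken over $\RR$. The four conditions below are those of \cite{LD}, and carry the same numbers. The \emph{strong monotonicity condition} requires that, for every admissible signal and at every point $(x,\rho)$,
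\begin{equation}\label{strong}
\phi_\rho\,\phi_{xx}<0\quad\text{or}\quad \phi_\rho=\phi_{xx}=0 .
\end{equation}
The \emph{weak monotonicity condition} requires only that
\begin{equation}\label{weak}
\text{\eqref{strong} holds at the points where }\phi_x=0 .
\end{equation}
The \emph{scaling property} is the existence of real numbers $c(k,\rho)$ with
\begin{equation}\label{scal}
g(kx,\rho/k)=c(k,\rho)\,g(x,\rho),\qquad k,\rho>0,
\end{equation}
and the \emph{stability condition} is
\begin{equation}\label{stab}
\int |g(x,\rho)|\,dx<\infty,\qquad \rho>0 .
\end{equation}

\noindent\textbf{Remark}: Conditions \eqref{strong} and \eqref{weak} presuppose that $\phi_x$, $\phi_{xx}$ and $\phi_\rho$ exist. We assume no other regularity. Accordingly, two families are identified if, for each $\rho$, they agree for almost every $x$. For kernels continuous in $x$ this is ordinary equality.

\section{Review of Fractional Derivatives of the Gaussian}
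For $p\ge0$, the kernels of \cite{LD} are built from the entire functions
\begin{align}
\Lambda^e_p(x)&=\frac1{\sqrt{2\pi}}\sum_{n=0}^\infty(-1)^n(p+1)(p+3)\cdots(p+2n-1)\,\frac{x^{2n}}{(2n)!},\label{even}\\
\Lambda^o_p(x)&=\frac1{\sqrt{2\pi}}\sum_{n=0}^\infty(-1)^n(p+2)(p+4)\cdots(p+2n)\,\frac{x^{2n+1}}{(2n+1)!},\label{odd}
\end{align}
where the products equal $1$ for $n=0$. In particular $\Lambda^e_0(x)=G(x,1)$. We handle both functions through the integral
\begin{equation}\label{K}
K_p(x)=\int_0^\infty \omega^p e^{-\omega^2/2}e^{i\omega x}\,d\omega,\qquad m_p=K_p(0)>0 .
\end{equation}
Up to normalization, $K_p$ is a generalized Morse wavelet, whose Taylor series and decay are discussed by Lilly and Olhede \cite{LO}. The facts in the next lemma are therefore known. The rotation of the contour in its proof is a classical device, familiar from the theory of stable densities \cite{Z}.

\begin{lemma}\label{lem}
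{\rm (a)} If $p\ge0$, then $K_p=\sqrt{2\pi}\,\bigl(m_p\Lambda^e_p+i\,m_{p+1}\Lambda^o_p\bigr)$.

\noindent{\rm (b)} If $p>0$, then $K_p\in L_1(\RR)$.
\end{lemma}

\begin{proof}
(a) Expanding $e^{i\omega x}$ gives $K_p(x)=\sum_{j\ge0} m_{p+j}(ix)^j/j!$, by dominated convergence with majorant $\omega^pe^{-\omega^2/2+|x|\omega}$. Integration by parts gives $m_{q+2}=(q+1)m_q$. The even and the odd terms thus form the stated multiples of \eqref{even} and \eqref{odd}.

(b) Let $x\ge0$. In the sector $0\le\arg\omega\le\pi/6$, the integrand in \eqref{K} has modulus at most $|\omega|^pe^{-|\omega|^2/4-x\im\omega}$. By Cauchy's theorem we may therefore integrate along the ray $\omega=se^{i\pi/6}$, which gives
\[
|K_p(x)|\le\int_0^\infty s^pe^{-s^2/4}e^{-s|x|/2}\,ds .
\]
The same holds for $x<0$, because $K_p(-x)=\overline{K_p(x)}$. Integrating in $x$, we get $\int|K_p|\,dx\le4\int_0^\infty s^{p-1}e^{-s^2/4}\,ds<\infty$.
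\end{proof}

\section{The Maximal Set of Kernels}
\begin{theorem}[Luxemburg and Damelin]\label{main}
A family of kernels satisfies \eqref{strong}, \eqref{scal} and \eqref{stab} if and only if
\begin{equation}\label{family}
g(x,\rho)=\alpha\rho^{p+1}\Lambda^e_p(ax\rho)+\beta\rho^{p+1}\Lambda^o_p(ax\rho),
\end{equation}
where $\alpha,\beta,a$ are real, $a\ne0$, and either $p>0$ or $p=\beta=0$. In the latter case $g(x,\rho)=\alpha G(ax,\rho)$. All these families also satisfy \eqref{weak}. The function $\Lambda^e_p$ is in $L_1(\RR)$ for $p\ge0$, and $\Lambda^o_p$ is in $L_1(\RR)$ for $p>0$.

Furthermore, with $c_{2n}=(-1)^n(2n)!/(2^nn!)$ and $c_{2n+1}=c_{2n+2}$,
\begin{equation}\label{deriv}
\frac{\partial^{2n}G}{\partial x^{2n}}=c_{2n}\rho^{2n+1}\Lambda^e_{2n}(x\rho),\qquad
\frac{\partial^{2n+1}G}{\partial x^{2n+1}}=c_{2n+1}\rho^{2n+2}\Lambda^o_{2n+1}(x\rho).
\end{equation}
\end{theorem}

\noindent\textbf{Remark}: The restriction $a\neq0$ is implicit in \cite{LD}. We have also corrected two misprints there: the indices of $\Lambda$ in the second formula of \eqref{deriv}, and the limits of the product in \eqref{odd}. The series \eqref{odd} agrees with the definition of $\Lambda^o_p$ by Kummer's function in \cite{LD}.

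\begin{proof}[Proof of Theorem \ref{main}]
We write $\hat f(\omega)=\int f(y)e^{-i\omega y}\,dy$. By parity we may take $a>0$ in \eqref{family}. By Lemma \ref{lem}(a), the families \eqref{family} are then the real parts of constant multiples of $\rho^{p+1}K_p(ax\rho)$, the constant being real if $p=0$. Putting $b=a^{-2}$ and rescaling $\omega$, we see that they are exactly the families
\begin{equation}\label{fourier}
g(x,\rho)=\frac1\pi\re\int_0^\infty C\,\omega^pe^{-b\omega^2/(2\rho^2)}e^{i\omega x}\,d\omega ,
\end{equation}
where $b>0$, $C\in\CC$, and either $p>0$, or $p=0$ and $C\in\RR$.

\medskip
\noindent\emph{Necessity.} Assume \eqref{strong}, \eqref{scal} and \eqref{stab}, and let $h(x)=g(x,1)$. Replacing $(k,x,\rho)$ by $(1/\rho,\rho x,1)$ in \eqref{scal} gives
\[
g(x,\rho)=z(\rho)\,\rho\,h(\rho x)
\]
for a real function $z$. If one kernel of the family is zero, then by \eqref{scal} all are, and we take $C=0$. So let $h\ne0$ and let $z$ have no zeros. Note that $z(1)=1$.

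\smallskip
\noindent\emph{Step 1: Monotonicity at one point.} Let $U$ be the space of smooth real functions $u(y)$ such that $u$, $u'$ and $u''$ are $O(1/|y|)$ at infinity. Fix $r>0$. For $u\in U$ the signal $f(x)=u(-rx)$ is admissible, and
\[
\phi(x,\rho)=z(\rho)\int u\Bigl(\frac{ry}{\rho}-rx\Bigr)h(y)\,dy .
\]
Since $u'$, $u''$ and $yu'$ are bounded and $h\in L_1(\RR)$, we may differentiate under the integral sign twice in $x$ and, at $x=0$, once in $\rho$. Choosing $u$ with $\int uh\,dy\neq0$ shows that $z$, being the quotient of $\phi(0,\rho)$ by this integral, is differentiable at $r$. Put $p=rz'(r)/z(r)$. Then, for all $u\in U$,
\begin{align*}
\phi_{xx}(0,r)&=r^2z(r)\,A(u), & A(u)&=\int u''h\,dy,\\
\phi_\rho(0,r)&=-r^{-1}z(r)\,B(u), & B(u)&=\int (yu'-pu)\,h\,dy .
\end{align*}
By \eqref{strong}, the numbers $A(u)$ and $B(u)$ are both positive, both negative or both zero. Hence $B=bA$ for some $b>0$. Indeed, if $A(v)=1$, then $A$ and therefore $B$ vanish at $u-A(u)v$, so $b=B(v)$ will do; and if $A=0$, then $B=0$. Thus
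\begin{equation}\label{identity}
\int(yu'-pu-bu'')\,h\,dy=0,\qquad u\in U .
\end{equation}

\noindent\emph{Step 2: A band-limited signal.} For $t>0$ let
\[
u(y)=\int_1^tE(\omega,y)\,\frac{d\omega}{\omega},\qquad\text{where}\quad
E(\omega,y)=\omega^{-p}e^{b\omega^2/2}e^{-i\omega y}.
\]
The function $u$ and each of its derivatives have the form $\int_1^t\psi(\omega)e^{-i\omega y}d\omega$ with $\psi$ smooth, and so are $O(1/|y|)$ by one integration by parts. Hence \eqref{identity} applies to the real and imaginary parts of $u$. Moreover,
\[
yu'-pu-bu''=\int_1^t\Bigl(-iy-\frac p\omega+b\omega\Bigr)E\,d\omega
=\int_1^t\frac{\partial E}{\partial\omega}\,d\omega=E(t,y)-E(1,y).
\]
So \eqref{identity} says that $\int E(t,y)h(y)\,dy$ is a constant $C$ independent of $t$, that is,
\begin{equation}\label{hhat}
\hat h(t)=C\,t^pe^{-bt^2/2},\qquad t>0 .
\end{equation}
Here $C\ne0$, because $\hat h(-t)=\overline{\hat h(t)}$ and $h\ne0$.

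\smallskip
\noindent\emph{Step 3: Zero frequency.} As $t\to0^+$, $\hat h(t)$ tends to the real number $\int h\,dy$. By \eqref{hhat}, either $p>0$, or $p=0$ and $C$ is real. Also, $p$ is the only exponent for which $t^{-p}\hat h(t)$ has a finite nonzero limit, so $p$ does not depend on $r$. Thus $rz'(r)=pz(r)$ for all $r>0$, and $z(\rho)=\rho^p$. The Fourier transform of $g(\cdot,\rho)$ at $\omega>0$ is therefore
\[
\rho^p\,\hat h(\omega/\rho)=C\,\omega^pe^{-b\omega^2/(2\rho^2)},
\]
and, since $g$ is real, Fourier inversion gives \eqref{fourier}.

\medskip
\noindent\emph{Sufficiency.} The stated integrability of $\Lambda^e_p$ and $\Lambda^o_p$ follows from Lemma \ref{lem} for $p>0$, and $\Lambda^e_0$ is a Gaussian. Hence \eqref{family} satisfies \eqref{stab}. It satisfies \eqref{scal} with $c(k,\rho)=k^{-p-1}$. For admissible $f$, Parseval's formula and \eqref{fourier} give, at every point,
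\[
\phi(x,\rho)=\frac1\pi\re\int_0^\infty C\,\hat f(\omega)\,\omega^pe^{-b\omega^2/(2\rho^2)}e^{i\omega x}\,d\omega .
\]
As $\hat f\in L_2(\RR)$, the Gaussian factor permits differentiation under the integral sign. The operator $\partial_\rho$ multiplies the integrand by $b\omega^2/\rho^3$, and $\partial_x^2$ multiplies it by $-\omega^2$. Therefore $\phi_\rho=-b\rho^{-3}\phi_{xx}$, which implies \eqref{strong} and \eqref{weak}.

\medskip
\noindent\emph{Derivatives of the Gaussian.} By Lemma \ref{lem}(a), $\sqrt{2\pi}\,m_0\,G(x,\rho)=\rho\re K_0(x\rho)$. Since $K_q'=iK_{q+1}$ by \eqref{K}, we have
\[
\sqrt{2\pi}\,m_0\,\frac{\partial^jG}{\partial x^j}=\rho^{j+1}\re\bigl(i^jK_j(x\rho)\bigr).
\]
By Lemma \ref{lem}(a) this is \eqref{deriv} for $j=2n$ and $j=2n+1$, because $(-1)^nm_{2n}/m_0=(-1)^n\,1\cdot3\cdots(2n-1)=c_{2n}$.
\end{proof}

\noindent\textbf{Remark}: The signal in Step 2 has a simple origin. Formally, \eqref{identity} is equivalent to the first order equation $\omega\hat h'=(p-b\omega^2)\hat h$, which occurs in the proof of \cite[Theorem 3.3]{LD}, and $\omega^{-p}e^{b\omega^2/2}$ is its integrating factor. By placing this factor in the signal we avoid differentiating either $h$ or $\hat h$.

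\noindent\textbf{Remark}: The kernels \eqref{family} are smooth, and $g_x$, $g_{xx}$ and $g_\rho$ are integrable in $x$, as required in \cite[Section 2]{LD}. This follows from $K_q'=iK_{q+1}$, Lemma \ref{lem}(b) and the identity $g_\rho=-b\rho^{-3}g_{xx}$.

\medskip
The proof also determines the maximal set for the weak condition, called $MW$ in \cite{LD}. The only new feature is a drift. Such drifts are known in the semi-group setting from the work of Lindeberg \cite{L}.

\begin{cor}\label{cor}
A family of kernels satisfies \eqref{weak}, \eqref{scal} and \eqref{stab} if and only if $g(x,\rho)=g_0(x-d/\rho,\rho)$, where $d$ is real and $g_0$ is one of the families \eqref{family}. Such a family, if it is not zero, satisfies \eqref{strong} only when $d=0$.
\end{cor}

\begin{proof}
Let $g\neq0$ satisfy the three conditions. In Step 1 we have $\phi_x(0,r)=-rz(r)D(u)$, where $D(u)=\int u'h\,dy$. The argument given there yields $b>0$ such that $B-bA$ vanishes on the null space of $D$. Hence $B-bA=dD$ for some real $d$, and \eqref{identity} holds with $(y-d)u'$ in place of $yu'$. Step 2, with $E(\omega,y-d)$ in place of $E(\omega,y)$, gives
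\[
\hat h(t)=C\,t^pe^{-bt^2/2}e^{-idt},\qquad t>0 .
\]
The last factor tends to $1$ as $t\to0$, so Step 3 applies and gives $g(x,\rho)=g_0(x-d/\rho,\rho)$.

Conversely, such a shift preserves \eqref{scal} and \eqref{stab}. At corresponding points it leaves $\phi_x$ and $\phi_{xx}$ unchanged and adds $d\rho^{-2}\phi_x$ to $\phi_\rho$, so it preserves \eqref{weak}. Finally, under \eqref{strong} the argument of $\hat h$ is constant on $(0,\infty)$ by \eqref{hhat}, which forces $d=0$.
\end{proof}

\section{Conclusion}
We have derived the maximal set of kernels of \cite{LD} directly from the axioms, using only calculus, Cauchy's theorem and the basic theorems on the Fourier transform.

\noindent(a) In the proof of necessity, one test signal and the limit at zero frequency replace the solution of the second order equation, the uniqueness lemma for its coefficients and the asymptotic analysis of the unstable kernels.

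\noindent(b) In the proof of sufficiency, Lemma \ref{lem} treats even and odd kernels of all orders $p>0$ at once. The frequency domain formula \eqref{fourier}, which is the one used in computations, is obtained along the way.

\noindent(c) By Corollary \ref{cor}, weakening the monotonicity condition adds exactly one parameter, a shift proportional to the scale $1/\rho$.

\begin{thebibliography}{99}

\bibitem{BWBD} J. Babaud, A. P. Witkin, M. Baudin and R. O. Duda, \emph{Uniqueness of the Gaussian kernel for scale-space filtering}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{8} (1986), 26--33.

\bibitem{K} J. J. Koenderink, \emph{The structure of images}, Biol. Cybern. \textbf{50} (1984), 363--370.

\bibitem{KD} J. J. Koenderink and A. J. van Doorn, \emph{Receptive field families}, Biol. Cybern. \textbf{63} (1990), 291--297.

\bibitem{LO} J. M. Lilly and S. C. Olhede, \emph{Higher-order properties of analytic wavelets}, IEEE Trans. Signal Process. \textbf{57} (2009), 146--160.

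\bibitem{L} T. Lindeberg, \emph{Generalized Gaussian scale-space axiomatics comprising linear scale-space, affine scale-space and spatio-temporal scale-space}, J. Math. Imaging Vision \textbf{40} (2011), 36--81.

\bibitem{LD} L. A. Luxemburg and S. B. Damelin, \emph{A multiple parameter linear scale-space for one dimensional signal classification}, arXiv:2305.13350 (2023).

\bibitem{LD2} L. A. Luxemburg and S. B. Damelin, \emph{The geometric approach to the classification of signals via a maximal set of signals}, arXiv:2305.13255 (2023).

\bibitem{P} E. J. Pauwels, L. J. Van Gool, P. Fiddelaers and T. Moons, \emph{An extended class of scale-invariant and recursive scale space filters}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{17} (1995), 691--701.

\bibitem{W} A. P. Witkin, \emph{Scale-space filtering}, Proc. 8th Int. Joint Conf. on Artificial Intelligence, Karlsruhe, 1983, 1019--1022.

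\bibitem{YP} A. L. Yuille and T. A. Poggio, \emph{Scaling theorems for zero crossings}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{8} (1986), 15--25.

\bibitem{Z} V. M. Zolotarev, \emph{One-dimensional Stable Distributions}, Transl. Math. Monogr. \textbf{65}, Amer. Math. Soc., Providence, 1986.

\end{thebibliography}

\end{document}
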